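# MPLP Without an Energy Function: A Short Proof of Convergence and Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the guarantees that Globerson and Jaakkola stated for their MPLP algorithms: monotone bounds, a fixed point in the limit, exactness without ties, and LP optimality for binary variables. The proof shows that the whole sequence of unnormalized messages converges, from any initialization and under any schedule that keeps visiting every edge. Its main step is a one-paragraph induction on maxima over subsets, which replaces the sorted, geometrically weighted energy of Voráček and Werner. The same argument covers edge, star and cluster updates.

Finding a most probable (MAP) assignment in a graphical model is NP-hard, and a common remedy is to minimize an upper bound given by a linear programming (LP) relaxation. Globerson and Jaakkola [1] showed how to do this with a simple message passing scheme, MPLP. Their main result is a list of guarantees for this scheme, announced in their Sec. 1 and developed in their Props. 1–4.

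The difficult guarantee is that the messages have a limit point which is a fixed point. Monotonicity of the bound does not imply it, since messages can move while the bound stays constant. In [1] it is left to an analogy with Kolmogorov's analysis of TRW-S [4]. The simplest complete route we know combines the star representation of MPLP [6] with a theorem of Voráček and Werner [10]. That theorem treats updates of one scalar at a time, using an energy that sorts a family of affine functions and weights them geometrically by rank.

Here we show that no such energy is needed. One observation about a single update (Prop. 1) gives monotonicity and block optimality, and pairs every rising quantity with a higher one that falls. An elementary fact about real sequences (Prop. 2) turns this pairing into convergence. The proof of the theorem uses no outside result.

## 1 The Algorithms and Their Guarantees

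Let $G=(V,E)$ be a simple graph on $n$ nodes, none of them isolated. Each variable $x_i$ has finitely many labels, and each edge has a real potential $\theta_{ij}(x_i,x_j)=\theta_{ji}(x_j,x_i)$. MPLP keeps a message $\lambda_{ji}(x_i)$ for each direction of each edge. Write

$$b_i=\sum_{k\in N(i)}\lambda_{ki},\qquad \lambda_i^{-j}=b_i-\lambda_{ji},\qquad U=\sum_i\max_{x_i}b_i(x_i).$$

The $b_i$ are the *beliefs* and $U$ is the *bound*. Call the edge $ij$ *balanced* if

$$\lambda_{ji}(x_i)=\tfrac12\max_{x_j}\left[\theta_{ij}(x_i,x_j)+\lambda_j^{-i}(x_j)-\lambda_i^{-j}(x_i)\right]\tag{1}$$

for all $x_i$, and the same holds with $i$ and $j$ exchanged. An *update* picks a set of edges, its *block*, and rewrites their messages so that all of them are balanced. For both kinds of block used in [1] there is exactly one way to do this.

- **EMPLP.** The block is one edge. The right side of Eq. 1 does not involve that edge's messages, so Eq. 1 is the update rule.
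- **NMPLP.** The block is the star of edges at a node $i$. The functions $\gamma_{ji}(x_i)=\max_{x_j}[\theta_{ij}(x_i,x_j)+\lambda_j^{-i}(x_j)]$ do not involve the block's messages, and Eq. 1 reads $\lambda_{ji}=\gamma_{ji}-b_i$. Summing over $j$ shows that this system has the single solution given by $b_i=\sum_k\gamma_{ki}/(|N(i)|+1)$. Eq. 1 then gives the outgoing messages $\lambda_{ij}$.

So the fixed points are the messages that balance every edge. The star update above is the one derived in Sec. 4 of [1]. The pseudocode in their Fig. 1 differs from it by reusing outdated values of $\gamma$, and App. B shows that the convergence claim is false for that variant.

**Theorem** *Run EMPLP or NMPLP from arbitrary messages, so that every edge is updated infinitely often.*

- **(a)** *Once every edge has been updated, $U$ is at least the LP value, and hence at least the MAP value. Each further update minimizes the dual objective exactly over its block, so $U$ is nonincreasing and converges.*
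- **(b)** *The messages converge to a fixed point.*

*Moreover, the following hold at every fixed point.*

- **(c)** *If each $b_i$ has a unique maximizer $x_i^*$, then $x^*$ is a MAP assignment and the relaxation is exact.*
- **(d)** *If the variables are binary, then $U$ is the LP value and an optimal LP solution can be read off the messages. Whenever $b_i$ has a unique maximizer, every MAP assignment uses it. If the relaxation is exact, the MAP assignments are the solutions of a 2-SAT instance read off the messages.*

Part (b) is stronger than the claim in [1], which concerns only a limit point. The next two sections define the LP and its dual, and Secs. 4 and 5 prove the theorem.

## 2 The MAP Problem and Its Relaxation

A MAP assignment maximizes $f(x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)$. Let $\mathcal M_L$ consist of the families $\mu$ of node distributions $\mu_i$ and edge distributions $\mu_{ij}$ in which each $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. The relaxation maximizes $\mu\cdot\theta=\sum_{ij}\mu_{ij}\cdot\theta_{ij}$ over $\mathcal M_L$. Point masses at an assignment $x$ give the value $f(x)$, so the LP value is at least the MAP value. The relaxation is *exact* if the two are equal.

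Given any messages, put $r_{ij}(x_i,x_j)=\theta_{ij}(x_i,x_j)-\lambda_{ji}(x_i)-\lambda_{ij}(x_j)$. The marginal constraints give

$$\mu\cdot\theta=\sum_i\mu_i\cdot b_i+\sum_{ij\in E}\mu_{ij}\cdot r_{ij}\qquad(\mu\in\mathcal M_L).\tag{2}$$

Thus $U$ is at least the LP value whenever $r\le0$.

## 3 The Dual and Its Tables

A *split* $\beta$ divides each potential into two shares, $\beta_{ji}(x_j,x_i)+\beta_{ij}(x_i,x_j)=\theta_{ij}(x_i,x_j)$. Node $i$ collects its shares in a *table* indexed by full assignments:

$$F_i(x)=\sum_{k\in N(i)}\beta_{ki}(x_k,x_i),\qquad\text{so that}\qquad\sum_iF_i(x)=f(x).\tag{3}$$

We call the numbers $F_i(x)$ *entries*. The dual problem of [1] is to minimize $D(\beta)=\sum_i\max_xF_i(x)$ over splits. Its optimum equals the LP value. We do not need this fact, but include a proof in App. A.

We attach a split to a run of the algorithm. Whenever the edge $ij$ is updated, use the new messages to set

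$$\beta_{ji}(x_j,x_i)=\tfrac12\left[\theta_{ij}(x_i,x_j)+\lambda_j^{-i}(x_j)-\lambda_i^{-j}(x_i)\right],$$

and likewise $\beta_{ij}$. Keep these shares until the edge is next updated. From now on, consider only times at which every edge has been updated at least once.

Then $\beta$ is a split, and $\lambda_{ji}=\max_{x_j}\beta_{ji}$ by Eq. 1. Hence $r\le0$, so $U$ is at least the LP value. For fixed $x_i$, the terms of $F_i$ can be maximized separately. This gives $U=D(\beta)$. It also shows that the maximum of $F_i$ with $x_i$ and $x_j$ held fixed is $\beta_{ji}+\lambda_i^{-j}$. Just after $ij$ is updated, we therefore have

$$\max_{z:\ z_i=x_i,\ z_j=x_j}F_i(z)\;=\;h_{ij}(x_i,x_j)\;:=\;\tfrac12\left[\theta_{ij}(x_i,x_j)+\lambda_i^{-j}(x_i)+\lambda_j^{-i}(x_j)\right].\tag{4}$$

The right side is symmetric in $i$ and $j$, so $F_j$ has the same constrained maximum.

## 4 One Step of Block Coordinate Descent

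Consider one update. Primes denote values after it, and $W$ is the set of endpoints of the block's edges. Tables outside $W$ do not change.

**Proposition 1** *For every $i\in W$ and every assignment $x$ there are assignments $z^k$, $k\in W$, with $z^i=x$, such that*

$$F_k'(z^k)\ge F_i'(x)\quad\text{for all }k\in W,\qquad\qquad\sum_{k\in W}F_k'(z^k)=\sum_{k\in W}F_k(z^k).$$

The block is a tree, which we root at $i$. If $l$ is a child of $k$, let $z^l$ maximize $F_l'$ among the assignments that agree with $z^k$ at the nodes $k$ and $l$. Eq. 4 gives $F'_l(z^l)\ge F'_k(z^k)$, and the inequalities follow. The two shares of a block edge $kl$ are evaluated at the same pair of labels, so they add up to the same value of $\theta_{kl}$ in both sums. All other shares are unchanged. ∎

To prove (a), let $F_i'(x)$ be the largest entry in the tables of $W$. Then each $z^k$ maximizes $F_k'$, so

$$\sum_{k\in W}\max F_k'=\sum_{k\in W}F_k(z^k)\le\sum_{k\in W}\max F_k .$$

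Thus $D(\beta')\le D(\beta)$. All we used about $\beta$ is that it is a split that agrees with $\beta'$ off the block. So $\beta'$ is an exact block minimizer, and (a) is proved.

Now apply Prop. 1 to an entry that rises. The changes in the at most $n$ entries $F_k(z^k)$ sum to zero. Hence the entries have the following property, with $K=n$:

> **(∗)** If one of them rises by $d>0$, then another falls by at least $d/K$ in the same step, and ends the step at least as high as the first.

## 5 Convergence and Fixed Points

The *variation* of a real sequence is the sum of the absolute values of its increments. A sequence of finite variation converges.

**Proposition 2** *Let $y_p$, $p\in P$, be finitely many real sequences that are bounded below and satisfy (∗) at every step, for a fixed $K>0$. Then each has finite variation.*

We show by downward induction on $|S|$ that $M_S=\max_{p\in S}y_p$ has finite variation for every nonempty $S\subseteq P$. Suppose $M_S$ rises by $d>0$ in some step. The member of $S$ that attains the new maximum has risen by at least $d$, so (∗) gives a $q$ with

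$$y_q-d/K\;\ge\;y_q'\;\ge\;M_S'\;>\;M_S .$$

Thus $q\notin S$, and $M_{S\cup\{q\}}$ falls from $y_q$ to $y'_q$, by at least $d/K$. Summing over all steps,

$$\text{total rise of }M_S\;\le\;K\sum_{q\notin S}\text{variation of }M_{S\cup\{q\}}.$$

The right side is zero for $S=P$, and otherwise finite by induction. Since $M_S$ is bounded below, its total fall is finite too. Singleton sets $S$ give the claim. ∎

To prove (b), note that by (∗) the largest entry never rises. So the entries are bounded above, and then $\sum_iF_i=f$ bounds them below. By Prop. 2 they have finite variation.

Each edge $ij$ of a block has an endpoint, say $j$, that lies on no other edge of the block. Then $\beta_{ij}$ changes exactly as $F_j$ does, and $\beta_{ji}$ changes by the opposite amount. So in each step no share, and hence no message, moves by more than the largest change of an entry. The messages therefore have finite variation and converge. Each edge satisfies Eq. 1 infinitely often, so by continuity it does so in the limit. This proves (b).

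Now consider any fixed point, and define $h_{ij}$ by the formula in Eq. 4. Eq. 1 says that $b_i=\max_{x_j}h_{ij}$ and $b_j=\max_{x_i}h_{ij}$. Hence

$$r_{ij}=2h_{ij}-b_i-b_j\le0 .$$

Let $A_i$ and $A_{ij}$ be the sets of maximizers of $b_i$ and $h_{ij}$. The same two identities show that the projections of $A_{ij}$ are $A_i$ and $A_j$, and that $r_{ij}=0$ on $A_{ij}$.

**Proposition 3** *If $|A_i|\le2$ for all $i$, then the uniform distributions $\mu_i$ on the sets $A_i$ extend to an optimal LP solution of value $U$.*

If $A_i$ or $A_j$ is a singleton, then $A_{ij}=A_i\times A_j$, and we take $\mu_{ij}$ uniform on it. Otherwise $A_{ij}$ meets every row and column of the $2\times2$ array $A_i\times A_j$. It then contains one of the two diagonals, and we take $\mu_{ij}$ uniform on that diagonal. This gives $\mu\in\mathcal M_L$. By Eq. 2 its value is $U$, which no point of $\mathcal M_L$ exceeds. ∎

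If all the $A_i$ are singletons, $\mu$ is the point mass at $x^*$, which proves (c). For binary variables Prop. 3 always applies, which proves the first claim of (d).

For the other claims, use Eq. 2 in the form $f=\sum_ib_i+\sum_{ij}r_{ij}$. Given a binary assignment $x$, let $\hat x$ be obtained by giving each node with $|A_i|=1$ its maximizer. Then $\hat x_i\in A_i$ for all $i$. Every edge at such a node now has $r_{ij}=0$, the largest possible value, and the other edges are unaffected. The belief strictly increases at each node that changed. So $f(\hat x)>f(x)$ unless $\hat x=x$, which proves the second claim.

Finally, if the relaxation is exact, then $x$ is a MAP assignment if and only if $f(x)=U$. This means that $x_i\in A_i$ at every node and $r_{ij}(x_i,x_j)=0$ on every edge, which is a 2-SAT instance. The theorem is proved.

## 6 Cluster Potentials: Generalized MPLP

Parts (a) and (b) also hold for the cluster algorithm GEMPLP of [1]. Here $f=\sum_c\theta_c(x_c)$, and each cluster $c$ sends messages $\lambda_{cs}(x_s)$ to a nonempty family $\mathcal S(c)$ of its subsets. The LP requires $\mu_c$ to have marginal $\mu_s$ for each $s\in\mathcal S(c)$. Let $b_s$ be the sum of the messages into $s$, let $\lambda_s^{-c}=b_s-\lambda_{cs}$, and let $U=\sum_s\max b_s$. The update of $c$ can be written as

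$$h_c=\frac{\theta_c+\sum_{s\in\mathcal S(c)}\lambda_s^{-c}}{|\mathcal S(c)|},\qquad\beta_{cs}=h_c-\lambda_s^{-c},\qquad\lambda_{cs}=\max_{x_{c\setminus s}}\beta_{cs}.$$

The shares $\beta_{cs}$ sum to $\theta_c$. So once every cluster has been updated, $\theta_c\le\sum_s\lambda_{cs}$, and $U$ bounds the LP value as in Sec. 2.

Define $F_s(\xi)=\sum_c\beta_{cs}(\xi_c)$, where $\xi$ consists of one labeling $\xi_c$ for each cluster that sends to $s$, and these labelings need agree only on $s$. Then $\max F_s=\max b_s$. Just after $c$ is updated, the maximum of $F_s$ with $\xi_c$ held fixed is $h_c(\xi_c)$, for every $s\in\mathcal S(c)$. Given an entry of one of these tables, choose in each of the others a largest entry with the same $\xi_c$. These entries satisfy the conclusion of Prop. 1. Part (a) and property (∗) follow as before, with $K=\max_c|\mathcal S(c)|$.

If $\xi$ is uniformly distributed, so is each $\xi_c$. Hence $\sum_s\operatorname{mean}F_s=\sum_c\operatorname{mean}\theta_c$ is constant. The entries are bounded above by (∗), so they are also bounded below, and Prop. 2 applies. In an update of $c$, the share $\beta_{cs}$ changes exactly as $F_s$ does. So the messages converge, and the limit is a fixed point if every cluster is updated infinitely often.

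## 7 Related Work

The closest work is that of Voráček and Werner [10]. Earlier analyses of TRW-S [4], of the variant MPLP++ [9] and of general block coordinate descent [14] established forms of local consistency or local optimality in the limit. Voráček and Werner proved that the iterates themselves converge, for max-sum diffusion and for pairwise max-marginal averaging. By the star representation of Meltzer et al. [6], an EMPLP update is a series of such averagings. So the convergence of EMPLP can be deduced from these two papers, and our contribution is the proof.

Two ideas are taken from [10]. Property (∗) is a form of the observation behind their Prop. 2.7, and the lower bound from a conserved sum is as in their Lemmas 3.2 and 3.4. The difference lies in how convergence is deduced. They sort the values, weight them by powers of a base tuned to the slopes of the problem, and write the resulting energy as a maximum over permutations. They then estimate its decrease with a tie-breaking permutation and a geometric series. Prop. 2 needs none of these steps. It also allows entries to move by unrelated amounts, so star and cluster updates need not be reduced to scalar ones.

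Prop. 2 also covers their setting. If the nonzero slopes have absolute values in $[c,C]$, their affine functions satisfy (∗) with $K=C/c$. As in [10], finite variation implies that only $O(1/\varepsilon)$ updates move a message by more than $\varepsilon$, with a constant that depends on the instance and may be very large. The two proofs are related, since $2\sum_SM_S$ is their energy with base 2, but the induction never needs to form this sum or show that it decreases. Sorted weighted sums and inductions on rank also appear in the study of consensus dynamics [3, 7].

When started from a largest entry, the construction in Prop. 1 is the familiar tree agreement argument [6, 11]. Starting it from an arbitrary entry is what yields (∗). We claim no new idea for parts (c) and (d). Eq. 2 is the standard reparameterization identity [8, 13], and the half-integral solution is that of [1]. Partial decodability goes back to [2], and was proved for message passing fixed points in [5, 12]. We have proved it directly, whereas [1] cites it.

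## 8 Conclusion

The convergence of MPLP rests on two facts. An update can raise an entry only by lowering one that remains at least as high, and finitely many bounded sequences with this property have finite variation. The first fact comes from the same construction that shows the update to be block optimal. The second is an induction over subsets. As in [1], the limit is not claimed to solve the LP when variables have more than two labels.

## A The dual optimum equals the LP value

For any split, the messages $\lambda_{ji}=\max_{x_j}\beta_{ji}$ have $r\le0$ and $U=D(\beta)$. So $\min D$ is at least the LP value, by Eq. 2.

Conversely, $\min D$ is the linear program of minimizing $\sum_it_i$ subject to $t_i\ge F_i(x)$ and $\beta_{ij}+\beta_{ji}=\theta_{ij}$. Give these constraints multipliers $\nu_i(x)\ge0$ and $\mu_{ij}(x_i,x_j)$. The dual program maximizes $\mu\cdot\theta$ subject to each $\nu_i$ being a distribution whose marginal on $(x_i,x_j)$ is $\mu_{ij}$ for every $j\in N(i)$. Taking $\mu_i$ to be the marginal of $\nu_i$ on $x_i$ places $\mu$ in $\mathcal M_L$. By LP duality, a feasible and bounded linear program has the same optimum as its dual. Hence $\min D$ is at most the LP value. This recovers Prop. 1 of [1].

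## B The NMPLP pseudocode with outdated messages

Fig. 1 of [1] stores only the functions $\gamma$. On visiting node $i$ it sets, for all $j\in N(i)$,

$$\gamma_{ij}(x_j)\leftarrow\max_{x_i}\Big[\theta_{ij}(x_i,x_j)-\gamma_{ji}(x_i)+\frac{2}{|N(i)|+1}\sum_{k\in N(i)}\gamma_{ki}(x_i)\Big].\tag{5}$$

A star update at $i$ also changes $\gamma_{jk}$ for $j\in N(i)$ and $k\in N(j)\setminus\{i\}$, and Eq. 5 omits these changes.

Parts (c) and (d) still apply to this variant. Given a fixed point of Eq. 5, put $b_i=\sum_k\gamma_{ki}/(|N(i)|+1)$ and $\lambda_{ji}=\gamma_{ji}-b_i$. Then $\sum_j\lambda_{ji}=b_i$ and $\lambda_i^{-j}=2b_i-\gamma_{ji}$. So Eq. 5 says that $\gamma_{ij}=\max_{x_i}[\theta_{ij}+\lambda_i^{-j}]$, and every edge is balanced. The beliefs $\sum_k\gamma_{ki}$ used in the pseudocode have the same maximizers as $b_i$.

However, Eq. 5 can cycle. Take the complete bipartite graph $K_{3,3}$, with $\epsilon_i=1$ on the left side and $\epsilon_i=-1$ on the right. A label of node $i$ is a pair $(\sigma,a)$, where $\sigma=\pm1$ is a sign and $a\in N(i)$ is a neighbor at which $i$ *points*. Set $\theta_{ij}=0$ if exactly one endpoint points at the other and the product of the two signs is the $\epsilon$ of that endpoint. Set $\theta_{ij}=-2$ otherwise.

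Suppose the messages into $i$ are $\gamma_{ji}(\sigma,a)=q\sigma\,\mathbf 1[a\ne j]$, with $q=\pm1$. They sum to $2q\sigma$, so the bracket in Eq. 5 is $\theta_{ij}+q\sigma\,\mathbf 1[a=j]$. Label pairs with $\theta_{ij}=-2$ give at most $-1$. Fix a label $(\tau,a')$ of $j$ and consider the pairs with $\theta_{ij}=0$. If $a'=i$, they have $a\ne j$ and give $0$. If $a'\ne i$, the only such pair has $a=j$ and $\sigma=\epsilon_i\tau$, and gives $\epsilon_iq\tau\ge-1$. Therefore

$$\gamma_{ij}(\tau,a')=\epsilon_iq\,\tau\,\mathbf 1[a'\ne i].$$

Start with $q=1$ at all left nodes, and repeatedly visit the left nodes and then the right nodes. Each sweep replaces $q$ by $-q$. The run is periodic and not constant, so none of its limit points is a fixed point. The convergence guarantee for NMPLP must therefore refer to the star update, as it does in Sec. 1.
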